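# Fractal optimal shapes for a transmission problem with Gagliardo penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gagliardo penalization of order $s\in(0,1)$ yields the existence of optimal shapes, whereas the boundary expression of the shape derivative is derived for smooth shapes. We show that this gap cannot be closed in general. We consider a linear periodic transmission problem with constant data in dimension $d\ge2$. The two materials differ in one direction only, where their conductivities are $K>1$ and $1/K$. The cost function rewards a weighted $r$-th moment of the field in this direction, $2<r<q:=2K/(K-1)$, and contains a multiple of the effective conductivity, with a factor from an explicit interval. As $s$ and the penalization parameter tend to zero, the essential boundary of every minimizer has Hausdorff dimension $d-(q/r+o(1))s$. In particular, every minimizer has infinite perimeter when both parameters are small.

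*Key words and phrases.* Shape optimization, Gagliardo penalization, transmission problem, Hausdorff dimension, Burkholder function.

## 1. Introduction

A shape function $J$ assigns a number to every admissible set $\Omega\subset\mathbf R^d$. One wants to know whether $J$ has a minimizer, and which optimality condition a minimizer satisfies. In [Sturm, 2013] the first question is settled for a transmission problem by adding a Gagliardo seminorm of $\chi_\Omega$ to the cost; see also [Antil and Manns, 2024]. The resulting minimizer is merely measurable. The second question leads to the *boundary expression*

$$dJ(\Omega)[\theta]=\int_{\partial\Omega}g\;\theta\cdot n\,d\mathcal H^{d-1},\tag{1.1}$$

which is derived there for sets of class $C^2$. To use (1.1) at the minimizer, one needs a regularity theorem.

Earlier work suggests that such a theorem should hold. For the classical perimeter and an energy cost, optimal interfaces are partially regular [Ambrosio and Buttazzo, 1993], [Lin, 1993], [Fusco and Julin, 2015]. Minimizers of the seminorm alone are regular outside a small set [Caffarelli et al., 2010]. This persists under perturbations of lower order, such as a volume term with density in $L_p$, $p>d/s$ [Caputo and Guillen, 2010], [Dipierro et al., 2026].

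The seminorm is also finite on many fractal sets, but it is a different question whether an optimization with smooth data ever selects one. In branched transport a fractal optimal boundary is conjectured in [Pegon et al., 2019], where the upper bound on its dimension is proved; see also [De Philippis et al., 2023]. We know of no earlier penalized transmission problem whose minimizers are proved to have boundaries of dimension larger than $d-1$.

For the periodic problem of Section 2.2, under Assumption 2.1, we prove the following.

1. Minimizers exist for every $s\in(0,1)$, and their essential boundaries have dimension at most $d-\min\{1,qs/r\}$.
2. For every $\gamma>q/r$, the dimension is at least $d-\gamma s$ for *every* minimizer, provided $s$ and the penalization parameter $\alpha$ are small.

The exponent has a simple explanation. A field of size $t$ gains $t^r$ per unit volume, while interfaces at distance $\ell$ cost about $\alpha\ell^{-s}$. The best microstructure produces such fields on a volume fraction $t^{-q}$. Hence a fraction $\ell^{qs/r}$ of the space should contain both materials at scale $\ell$. The difficulty is to confirm this for an unknown minimizer, through infinitely many generations, without accumulating errors.

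Several tools are taken from elsewhere. The exponent $q$ and the staircase laminates come from the theory of higher integrability [Milton, 1986], [Astala, 1994], [Faraco, 2003]. Our function $B$ is a multiple of that of [Burkholder, 1984], and its relation to staircases appears in [Boros et al., 2013]. For related quasiconvexity theorems, see [Müller, 1999], [Astala et al., 2012] and [Guerra, 2026]. Composing a Bellman function with heat extensions follows [Nazarov and Volberg, 2004]. Finally, as in the averaged adjoint method of [Sturm, 2013], we estimate finite increments of the cost without differentiating the state.

In Section 2, we state the results and study the state equation.

In Section 3, we estimate increments of the cost and prove the upper bound.

In Section 4, we introduce a dissipation along the heat flow and show that it forces a new generation of structure wherever it is small.

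In Section 5, we show that optimality keeps the dissipation small, and we prove the lower bound.

## 2. The problem and the main result

### 2.1. Notations and definitions

Let $d\ge2$ and $\mathbf T:=\mathbf R^d/\mathbf Z^d$. Functions on $\mathbf T$ are identified with periodic functions, and $x=(x_1,x')$. We write $p':=p/(p-1)$. Cubes and boxes are open and parallel to the axes. A cube $Q$ has side $\ell(Q)$, and $\vartheta Q$ is the concentric cube of side $\vartheta\ell(Q)$. We set

$$\langle z\rangle_{p,Q}:=\Big(\frac1{|Q|}\int_Q|z|^p\Big)^{1/p},\qquad [\varphi]_s:=\int_{\mathbf T}\int_{\mathbf T}\frac{|\varphi(x)-\varphi(y)|}{\operatorname{dist}(x,y)^{d+s}}\,dx\,dy .$$

Since $|\chi_\Omega|^p_{W^s_p}=[\chi_\Omega]_{sp}$, this covers the penalty terms of [Sturm, 2013]. The *essential boundary* $\partial^e\Omega$ consists of the points at which $\Omega$ has neither density $0$ nor density $1$. It is contained in the topological boundary of every representative of $\Omega$.

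### 2.2. The problem setting

For measurable $\Omega\subset\mathbf T$ put

$$\sigma=\sigma_\Omega:=K\chi_\Omega+K^{-1}(1-\chi_\Omega),\qquad A_\Omega:=\operatorname{diag}(\sigma,\nu,\dots,\nu).$$

The state $u$ solves

$$\operatorname{div}(A_\Omega\nabla u)=0,\qquad u-x_1\in H^1(\mathbf T).\tag{2.1}$$

We write $e=e_\Omega:=\partial_1u$ and $j=j_\Omega:=\sigma e$. The effective conductivity is $\int_{\mathbf T}A_\Omega\nabla u\cdot\nabla u=\int_{\mathbf T}j$. We minimize, over all measurable sets,

$$J(\Omega):=J_1(\Omega)+\alpha[\chi_\Omega]_s,\qquad J_1(\Omega):=\lambda\int_{\mathbf T}j-\int_{\mathbf T}\sigma^{r/2}|e|^r .\tag{2.2}$$

**Assumption 2.1.** *We require $K>1$, $\nu>0$ and $2<r<q:=2K/(K-1)$. With $c_0:=K^{-r/2}q/(q-r)$, the number $\lambda$ lies in the non-empty interval given by*

$$K^{r-2}\big(r-1-(r-2)K\big)<\frac{2\lambda}{rc_0}<1 .$$

This assumption is in force throughout.

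**Theorem 2.2.** *For all $s\in(0,1)$ and $\alpha>0$ the function $J$ has a minimizer. Every minimizer satisfies $[\chi_\Omega]_{s'}<\infty$ for $0<s'<\min\{1,qs/r\}$, and*

$$\dim_{\mathcal H}\partial^e\Omega\le d-\min\{1,qs/r\}.$$

**Theorem 2.3.** *For every $\gamma>q/r$ there is $s_0\in(0,1/\gamma)$, depending only on $d,K,\nu,r,\lambda,\gamma$, such that for $s,\alpha\in(0,s_0]$ every minimizer of $J$ satisfies $\mathcal H^{d-\gamma s}(\partial^e\Omega)>0$. Consequently*

$$d-1<d-\gamma s\le\dim_{\mathcal H}\partial^e\Omega\le d-\frac qr\,s,\qquad[\chi_\Omega]_{\gamma s}=\infty,$$

*and $\Omega$ has infinite perimeter.*

**Remark 2.4.** The choice $\nu=1/K$ describes uniaxial inclusions in an isotropic matrix. The value $\lambda=0$ is admissible when $K>(r-1)/(r-2)$, for instance for $r=4$ and $3/2<K<2$. In that case $-J_1$ is the effective cubic coefficient of the weakly non-linear composite with energy density $\frac12A_\Omega\nabla u\cdot\nabla u+\frac\delta4\sigma^2(\partial_1u)^4$; cf. [Stroud and Hui, 1988].

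### 2.3. The state equation

We use the abbreviations

$$\nabla':=\sqrt\nu\,(\partial_2,\dots,\partial_d),\qquad\Delta':=\nabla'\cdot\nabla',\qquad\Delta:=\partial_1^2+\Delta',\qquad P_\tau:=e^{\tau\Delta}.$$

Unless indicated otherwise, constants $c,C$ depend only on $d,K,\nu,r,\lambda$ and the integrability exponents. Differentiating (2.1) gives

$$\partial_1^2j+\Delta'e=0,\qquad\int_{\mathbf T}e=1.\tag{2.3}$$

**Lemma 2.5.** *Let $q'<p<q$. For $R\in L_p(\mathbf T)$ there is a unique $z=Z_\Omega R\in L_p(\mathbf T)$ with*

$$\partial_1^2(\sigma z-R)+\Delta'z=0,\qquad\int_{\mathbf T}z=0,$$

*and $\|z\|_p\le C\|R\|_p$. The operator $Z_\Omega$ is symmetric. Moreover $e=1-Z_\Omega\sigma$ and $e\ge0$.*

*Proof.* Let $\Gamma:=\partial_1^2\Delta^{-1}$, with symbol $0$ at frequency zero, and let $T:=\mathrm{Id}-2\Gamma$. On $L_p(\mathbf R^d)$, the multiplier $(|\xi'|^2-\xi_1^2)/|\xi|^2$ has norm at most $\max\{p,p'\}-1$ [Nazarov and Volberg, 2004], [Bañuelos and Méndez-Hernández, 2003]. The same bound holds for $T$ on $\mathbf T$. Indeed, change variables linearly, translate the symbol slightly in the direction $\xi_2$, restrict it to $\mathbf Z^d$ by [de Leeuw, 1965], and let the translation tend to zero.

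With $X:=(\sigma+1)z/2$ and $\mu:=(\sigma-1)/(\sigma+1)$, the problem reads

$$X-T(\mu X)=z+\Gamma((\sigma-1)z)=\Gamma R .$$

Since $|\mu|=1/(q-1)$, it is uniquely solved by a Neumann series, which is the same for all $p\in(q',q)$. For $R\in L_2$ we have $z=\partial_1v$, where $\operatorname{div}(A_\Omega\nabla v)=\partial_1R$. This shows the symmetry and the formula for $e$.

For smooth $\sigma$ with values in $[1/K,K]$, (2.3) identifies $e$ as the invariant density of $\sigma\partial_1^2+\Delta'$, which is positive [Bensoussan et al., 1978, Ch. 3]. Approximating $\sigma$ almost everywhere gives $e\ge0$. ∎

The *amplitude* of a cube is $t(Q):=\langle e\rangle_{1,Q}$. Estimates of the following type are classical; cf. [Fabes and Stroock, 1984].

**Lemma 2.6.** *Let $q'<p<q$.*

1. *If $z\in L_{p_0}(Q)$ for some $p_0>q'$ and $\partial_1^2(\sigma z)+\Delta'z=0$ in $Q$, then $\langle z\rangle_{p,\frac34Q}\le C\langle z\rangle_{1,Q}$.*
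2. *For every cube, $t(Q)>0$ and $\langle e\rangle_{p,\Lambda Q}\le C\Lambda^Ct(Q)$ for all $\Lambda\ge1$.*

*Proof.* 1. We may assume $p_0<p$. Rescale $Q$ to a cube of side $1/2$ in $\mathbf T$, and let $y:=\varphi z$ with a cut-off function $\varphi$. Then $\partial_1^2(\sigma y)+\Delta'y=\operatorname{div}f_1+f_0$ with $|f_i|\le C|z|\chi_Q$. Hence

$$y+\Gamma((\sigma-1)y)=\Delta^{-1}(\operatorname{div}f_1+f_0)+\int y .$$

The right side belongs to $W^{1,p_0}$. Sobolev's inequality and the Neumann series therefore improve the exponent, and finitely many steps reach $p$. The exponent on the right of the resulting reverse Hölder inequality can be lowered to $1$ by interpolation and absorption [Iwaniec and Nolder, 1985].

2. Test (2.3) with $\varphi=(\rho^2-|x-x_0|^2)_+^N$. For large $N$, the function $\sigma\partial_1^2\varphi+\Delta'\varphi$ is non-negative outside $B_{\rho/2}(x_0)$, at least $c\rho^{2N-2}$ on $B_{3\rho/4}\setminus B_{\rho/2}$, and at least $-C\rho^{2N-2}$ everywhere. Thus $\int_{B_{3\rho/4}}e\le C\int_{B_{\rho/2}}e$. Iterate this and use part 1. ∎

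To *normalize* $Q$ means to rescale it to the unit cube and to divide $e$ and $j$ by $t(Q)$. By Lemma 2.6 and the Gaussian bounds, we then have, for $0<\tau\le2$,

$$\|e\|_{L_p(Q)}+\|P_\tau e\|_{L_p(Q)}\le C,\qquad|\nabla P_\tau e|+|\nabla P_\tau j|\le C\tau^{-1/2}P_{2\tau}e.\tag{2.4}$$

Every sequence of normalized pairs $(e,j)$ has a subsequence which converges weakly in $L_{r,\rm loc}(\mathbf R^d)$. By the polynomial growth in Lemma 2.6, their heat extensions converge locally smoothly for $\tau>0$.

## 3. Finite increments of the cost function

### 3.1. The adjoint field

Define

$$f:=r\sigma^{r/2}e^{r-1},\qquad\psi:=Z_\Omega f+\lambda e .$$

By Lemma 2.5, $\|\psi\|_{p/(r-1)}\le C$ for $r\le p<q$.

**Lemma 3.1.** *Let $\tilde\Omega\subset\mathbf T$ be measurable and $v\in W^{2,r}(\mathbf T)$. Put*

$$\tilde\sigma:=\sigma_{\tilde\Omega},\qquad\tilde e:=e+\partial_1^2v,\qquad\tilde j:=j-\Delta'v,\qquad R:=\tilde j-\tilde\sigma\tilde e .$$

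*If $(\tilde\sigma,\tilde e,\tilde j)=(\sigma,e,j)$ outside a measurable set $U$, then*

$$J_1(\tilde\Omega)-J_1(\Omega)\le\int_U\big(\sigma^{r/2}e^r-\tilde\sigma^{r/2}|\tilde e|^r\big)+C\|R\|_{L_r(U)}\Big(\|\psi\|_{L_{r'}(U)}+\|e\|_{L_r(U)}^{r-1}+\|\tilde e\|_{L_r(U)}^{r-1}\Big).$$

*Proof.* The pair $(\tilde e,\tilde j)$ solves (2.3). Hence $e_{\tilde\Omega}=\tilde e+z$ with $z:=Z_{\tilde\Omega}R$. The function $R':=R+(\sigma-\tilde\sigma)z$ vanishes outside $U$, and

$$z=Z_\Omega R',\qquad\|z\|_r+\|R'\|_r\le C\|R\|_r .$$

Since $j_{\tilde\Omega}=\tilde j+\sigma z-R'$, the symmetry of $Z_\Omega$ gives $\int j_{\tilde\Omega}-\int j=-\int eR'$. With $\tilde f:=r\tilde\sigma^{r/2}|\tilde e|^{r-2}\tilde e$, convexity gives

$$\int\tilde\sigma^{r/2}|\tilde e+z|^r\ge\int\tilde\sigma^{r/2}|\tilde e|^r+\int_U(\tilde f-f)z+\int R'Z_\Omega f .$$

The terms containing $R'$ contribute $-\int_U\psi R'$ to the increment. Hölder's inequality finishes the proof. ∎

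### 3.2. Proof of Theorem 2.2

By Lemma 2.5, $J_1$ is bounded. It is continuous with respect to $\chi_\Omega\in L_1$, because $e_{\tilde\Omega}-e_\Omega=Z_{\tilde\Omega}((\sigma-\tilde\sigma)e_\Omega)$. Existence follows from the compact embedding $W^{s,1}\subset L_1$ and Fatou's lemma.

Let $\Omega$ be a minimizer, $\chi:=\chi_\Omega$ and $r<p<q$. Lemma 3.1 with $v=0$ yields

$$[\chi]_s\le[\chi_{\tilde\Omega}]_s+\int W|\chi-\chi_{\tilde\Omega}|,\qquad W:=C\alpha^{-1}(e^r+|\psi|^{r'})\in L_{p/r}.$$

Apply this to the superlevel sets of the mollification $\chi_h$ at scale $h$, and integrate over the levels. Write $\delta_y\varphi:=\varphi(\cdot+y)-\varphi$ and $\omega(h):=\sup_{|y|\le h}\|\delta_y\chi\|_1$. We obtain

$$\int_{[-1/2,1/2]^d}\frac{\|\delta_y\chi\|_1-\|\delta_y\chi_h\|_1}{|y|^{d+s}}\,dy\le\|W\|_{p/r}\,\omega(h)^{1-r/p}.$$

The integrand is non-negative, so we may restrict it to $|y|\le\vartheta h$, where $0<\vartheta<1$. There $\|\delta_y\chi_h\|_1\le C\vartheta\omega(h)$. By subadditivity, the mean of $\|\delta_y\chi\|_1$ over this ball is at least $c\,\omega(\vartheta h)$. With Young's inequality we conclude that

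$$\omega(\vartheta h)\le C\vartheta\,\omega(h)+C'h^{sp/r},$$

where $C$ is independent of $\vartheta$. Given $s'<\min\{1,sp/r\}$, choose $\vartheta$ with $C\vartheta<\vartheta^{s'}$ and iterate. This gives $\omega(h)=O(h^{s'})$. Since $s'$ and $p$ are arbitrary, the assertion on the seminorms follows.

It remains to recall that (cf. [Kline, 2024])

$$[\chi]_{s'}<\infty\quad\Longrightarrow\quad\mathcal H^{d-s'}(\partial^e\Omega)=0.\tag{3.1}$$

Indeed, $w(x):=\int|\chi(x)-\chi(y)|\operatorname{dist}(x,y)^{-d-s'}dy$ is integrable, and $\limsup_{\rho\to0}\rho^{s'-d}\int_{B_\rho(x)}w>0$ on $\partial^e\Omega$. Such points form an $\mathcal H^{d-s'}$-null set [Evans and Gariepy, 1992, §2.4.3]. ∎

## 4. Burkholder's function along the heat flow

In this section $\Omega$ is an arbitrary measurable set. From now on we fix $p$ with $\max\{r,q/(r-1)\}<p<q$.

### 4.1. The dissipation

The pair $(e,j)$ takes its values on the two edges of the convex sector

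$$S:=\{(a,b):\ a/K\le b\le Ka\}.$$

For $(a,b)\in S$ write $M:=\max\{a,b\}$ and $m:=\min\{a,b\}$. Given $g\in C^3(0,\infty)$ with $|g^{(i)}(M)|\le C_gM^{r-i}$ for $0\le i\le3$, define

$$H_g(a,b):=g(M)-\tfrac12g'(M)(M-m),\qquad H_g(0,0):=0.$$

This function is $C^2$ away from the origin. It is affine in the smaller variable, and on the edges it equals $g(M)-Mg'(M)/q$.

We denote by $B$ the function $H_g$ for $g(M)=c_0M^r$. Then

$$B(e,j)=K^{-r/2}\max\{e,j\}^r=\sigma^{r/2}e^r .$$

**Lemma 4.1.** *Let $(a,b):=(P_\tau e,P_\tau j)$ and*

$$\begin{aligned}\mathcal D_g:={}&\tfrac12g'''(M)\Big((a-b)_+(\partial_1a-\partial_1b)^2+(b-a)_+|\nabla'a-\nabla'b|^2\Big)\\&+\Big(g''(M)-\tfrac12g'''(M)(M-m)\Big)\Big((\partial_1b)^2+|\nabla'a|^2\Big).\end{aligned}$$

*Write $\mathcal D$ for the expression belonging to $B$. Then $\mathcal D\ge0$, $|\mathcal D_g|\le C_g\mathcal D$, and*

$$B\Big(1,\int_{\mathbf T}j\Big)-\int_{\mathbf T}\sigma^{r/2}e^r=\int_0^\infty\!\!\int_{\mathbf T}\mathcal D.\tag{4.1}$$

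*If $Q$ is normalized, $\varphi\in C_c^\infty(Q)$ and $0<\tau\le1$, then*

$$\Big|\int\varphi H_g(P_\tau e,P_\tau j)-\int\varphi H_g(e,j)-\int_0^\tau\!\!\int\varphi\,\mathcal D_g\Big|\le C_g\|\nabla\varphi\|_\infty\sqrt\tau.\tag{4.2}$$

*Proof.* The pair $(a,b)$ is positive, lies in $S$, and solves $\partial_1^2b+\Delta'a=0$. Let $H:=H_g$. We subtract $2(H_a+H_b)(\partial_1^2b+\Delta'a)=0$ from $\partial_\tau H=H_a\Delta a+H_b\Delta b$ and obtain

$$\begin{aligned}\partial_\tau H={}&\partial_1\big(H_a\partial_1a-(2H_a+H_b)\partial_1b\big)+\nabla'\cdot\big(H_b\nabla'b-(H_a+2H_b)\nabla'a\big)\\&-H_{aa}(\partial_1a-\partial_1b)^2-H_{bb}|\nabla'a-\nabla'b|^2\\&+(H_{aa}+2H_{ab}+H_{bb})\big((\partial_1b)^2+|\nabla'a|^2\big).\end{aligned}$$

For $a\ge b$ we have $H_{aa}=-\frac12g'''(a)(a-b)$, $H_{ab}=\frac12g''(a)$ and $H_{bb}=0$. The case $b\ge a$ is symmetric. So the last two lines equal $\mathcal D_g$.

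For $B$ we have $g'''=c_0r(r-1)(r-2)M^{r-3}>0$. Since $M-m\le2M/q$, also

$$g''-\tfrac12g'''(M-m)\ge c_0r(r-1)\Big(1-\frac{r-2}q\Big)M^{r-2}>0.$$

This proves the pointwise assertions. Integration gives (4.1). It also gives (4.2), because by (2.4) the fluxes in the first line have $L_1(Q)$ norm at most $C_g\tau^{-1/2}$. ∎

### 4.2. Staircase laminates

The next lemma says that the value $B$ can be approached by actual designs.

**Lemma 4.2.** *Let $(a,b)\in S$, $\delta>0$ and $Y:=(0,1)^d$. There are a finite union of boxes $F\subset Y$ and a compactly supported $v\in W^{2,\infty}(Y)$ such that $\tilde e:=a+\partial_1^2v$ and $\tilde j:=b-\Delta'v$ satisfy*

$$\|\tilde j-\sigma_F\tilde e\|_{L_r(Y)}\le\delta,\qquad\Big|\int_Y\sigma_F^{r/2}|\tilde e|^r-B(a,b)\Big|\le\delta.$$

*Proof.* Suppose a point is a convex combination of two points which differ in the first coordinate only. This splitting is realized on any box by $v=\varphi(x)n^{-2}w(nx_1)$, where $\varphi$ is a cut-off function and $w$ is periodic with a two-valued second derivative. The pair $(\tilde e,\tilde j)$ then takes the two values on finitely many boxes, in almost the prescribed proportions. It stays bounded on the remainder, whose measure is arbitrarily small. The second coordinate is split in the same way with $w(nx_2)$. Splittings can be iterated finitely often.

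Since $B$ is affine in the smaller variable, one splitting into a point of an edge and a point of the diagonal reduces the claim to $a=b>0$.

Fix $y\in(1,K)$. Split $(a,a)$ into $(a,a/K)$ and $(a,ya)$. Then split $(a,ya)$ into $(ya/K,ya)$ and $(ya,ya)$. The last point receives the weight

$$\varrho=\frac{K-y}{y(yK-1)}=1-q(y-1)+o(y-1),$$

and the remaining weight lies on the edges. For $y$ near $1$ we have $\varrho y^r<1$.

Repeat the step $n$ times, and let $F$ consist of the boxes with values on the edge $b=Ka$. The remaining diagonal point contributes $O((\varrho y^r)^n)$ to the integrals of $r$-th powers. As $n\to\infty$, the contribution of the edges tends to

$$K^{-r/2}a^r\,\frac{1-\varrho}{1-\varrho y^r},$$

up to a factor between $1$ and $y^r$. As $y\searrow1$, this tends to $c_0a^r=B(a,a)$. ∎

### 4.3. One generation

**Definition 4.3.** *A cube $Q$ is $\eta$-**mixed** if*

$$\min\Big\{\int_{\frac12Q\cap\Omega}e,\ \int_{\frac12Q\setminus\Omega}e\Big\}\ge\eta\,t(Q)|Q|.$$

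*Its **dissipation** is*

$$D(Q):=\frac1{t(Q)^r|Q|}\int_0^{\ell(Q)^2}\!\!\int_Q\mathcal D .$$

By Lemma 2.6 and the Cauchy–Schwarz inequality, both materials occupy a volume of at least $c\eta^2|Q|$ in an $\eta$-mixed cube.

**Lemma 4.4.** *There is $C_1\ge1$ with the following property. If $0<\eta\le1$ and $4Q$ is not $\eta$-mixed, then*

$$|\{x\in Q:\ e>C_1t(Q)\}|\le C\eta^{(r-2)/(r-1)}|Q|.$$

*Proof.* Normalize $Q$. One material occupies a set $E\subset2Q$ with $\int_Ee\le C\eta$. Interpolation with the $L_r$ bound gives $\int_Ee^2\le C\eta^{(r-2)/(r-1)}$.

Let $\sigma_0$ be the value of $\sigma$ on $2Q\setminus E$. By the Fourier transform, the equation

$$(\sigma_0\partial_1^2+\Delta')z=\partial_1^2\big((\sigma_0-\sigma)e\chi_E\big)$$

has a solution on $\mathbf R^d$ with $\|z\|_2\le C\|e\|_{L_2(E)}$. In $2Q$, the function $e-z$ solves a homogeneous elliptic equation with constant coefficients. It is therefore bounded by $C$ in $Q$. Chebyshev's inequality for $z$ gives the claim. ∎

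**Proposition 4.5.** *There is $\eta_0>0$ such that for each $\eta\in(0,\eta_0]$ there is $c_*\in(0,1)$ with the following property. For all $G>4K$ and $h>0$ there is $\delta(G,h)>0$ such that every $\eta$-mixed cube with $D(Q)\le\delta(G,h)$ contains finitely many disjoint $\eta$-mixed cubes $Q'\subset\frac34Q$ with*

$$\ell(Q')\le h\,\ell(Q),\qquad c_*G\le\frac{t(Q')}{t(Q)}\le\frac G{c_*},\qquad\sum|Q'|\ge c_*G^{-q}|Q|.$$

*Proof.* Consider a sequence of sets $\Omega_n$ and $\eta$-mixed cubes, all normalized to the same $Q$, whose dissipations tend to zero. It suffices to find the cubes $Q'$ along a subsequence, with $c_*$ independent of $G$, of $h$ and of the sequence. We may assume $(e_n,j_n)\rightharpoonup(\bar e,\bar j)$.

*Step 1: the limit.* The heat extension $(a,b)$ of the limit is positive and has $\mathcal D=0$ on $Q\times(0,1)$. Thus $\partial_1b=0$ and $\nabla'a=0$ there. Moreover $\nabla a=0$ where $a>b$, and $\nabla b=0$ where $b>a$. Almost everywhere on $\{a=b\}$ the two gradients agree, and so they vanish. Hence $\max\{a,b\}$ is constant on $Q$ for each $\tau$.

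Letting $\tau\to0$, we find on $Q$ that $\bar e=\bar e(x_1)$, $\bar j=\bar j(x')$ and $\max\{\bar e,\bar j\}=M_0$ is constant. By Fubini's theorem, one of $\bar e,\bar j$ equals $M_0$ almost everywhere. Since $\int_Q\bar e=1$, we have $1\le M_0\le K$.

Fix a cut-off function $0\le\varphi\le1$ which equals $1$ on $\frac12Q$ and is supported in $\frac58Q$. Put

$$\Pi:=\frac q2M_0^{q-1}\int\varphi\,\big(\min\{\bar e,\bar j\}-M_0/K\big).$$

If $\bar e=M_0$, the bracket is the weak limit of $(K-K^{-1})e_n\chi_{\Omega_n}$. If $\bar j=M_0$, it is the weak limit of $(1-K^{-2})e_n(1-\chi_{\Omega_n})$. Since the cubes are mixed, $\Pi\ge c\eta$.

*Step 2: the distribution of the field.* In (4.2) let $n\to\infty$ and then $\tau\to0$. Since $|\mathcal D_g|\le C_g\mathcal D$, we obtain

$$\int\varphi H_g(e_n,j_n)\to\int\varphi H_g(\bar e,\bar j).$$

For $\zeta\in C_c^\infty(1/4,\infty)$ choose

$$g(M):=qM^q\int_{M/G}^\infty\zeta(y)y^{-q-1}\,dy .$$

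On the edges, $H_g=G^q\zeta(M/G)$. For $M\le K$ we have $g(M)=c_\zeta M^q$, where $c_\zeta:=q\int\zeta(y)y^{-q-1}dy$, and hence $H_g=c_\zeta\frac q2M^{q-1}(m-M/K)$. With $M_n:=\max\{e_n,j_n\}\in[e_n,Ke_n]$, it follows that

$$\lim_{n\to\infty}\int\varphi\,\zeta(M_n/G)=c_\zeta\,\Pi\,G^{-q}.\tag{4.3}$$

*Step 3: selection of the cubes.* Let $Q_i$ be the maximal dyadic subcubes of $Q$ on which the mean of $e_n$ exceeds $G$. Then $G<t(Q_i)\le2^dG$. Since $\bar e\le K<G$, their largest side tends to zero as $n\to\infty$. Put $\varphi_i:=\sup_{Q_i}\varphi$.

We have $\langle e_n\rangle_{2,Q_i}\le Ct(Q_i)$. Therefore $G/2\le M_n\le CG$ on a subset of $Q_i$ of measure at least $c|Q_i|$. Formula (4.3) gives

$$\sum\varphi_i|Q_i|\le C'\Pi G^{-q}+o(1).$$

Next apply (4.3) to a fixed non-zero $\zeta$ with $0\le\zeta\le1$ and support in $(2^dKC_1,\infty)$. Where $\zeta(M_n/G)\ne0$ we have $e_n>2^dC_1G$, and almost all such points of $Q$ lie in the cubes $Q_i$. Thus

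$$\sum\varphi_i\,|\{x\in Q_i:\ e_n>C_1t(Q_i)\}|\ge c'\Pi G^{-q}-o(1).$$

The constants $c',C'$ do not depend on $\eta$ or $G$. By Lemma 4.4, we can choose $\eta_0$ so small that the cubes for which $4Q_i$ is not $\eta$-mixed contribute at most $\frac12c'\Pi G^{-q}+o(1)$ to the last sum.

For large $n$, the remaining cubes with $\varphi_i>0$ have total volume at least $c\eta G^{-q}$. They satisfy $4Q_i\subset\frac34Q$ and $\ell(4Q_i)\le h$. Also $cG\le t(4Q_i)\le CG$ by Lemma 2.6. Vitali's covering lemma selects the required family among the cubes $4Q_i$. ∎

## 5. Optimal shapes are fractal

In this section $s\le1/2$, the set $\Omega$ is a minimizer, and all cubes have side at most $1/2$. For a cube $Q$ with side $\ell$ and amplitude $t$, put $Q_1:=\frac78Q$ and

$$k(\ell):=\int_\ell^1\rho^{-1-s}d\rho,\qquad\varepsilon(Q):=\frac{\alpha k(\ell)}{t^r},\qquad\kappa(Q):=\frac{\alpha\ell^{-s}}{t^r},$$

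$$\Psi(Q):=\frac{\langle\psi\rangle_{r',Q}}{t^{r-1}},\qquad I(Q):=\frac\alpha{t^r|Q|}\int_{Q_1}\int_{Q_1}\frac{|\chi_\Omega(x)-\chi_\Omega(y)|}{|x-y|^{d+s}}\,dx\,dy.$$

Elementary integration gives

$$\kappa(Q)=s\,\varepsilon(Q)+\alpha t^{-r},\qquad\kappa(Q)\le C\varepsilon(Q),\qquad k(\ell/16)\le24\,k(\ell).\tag{5.1}$$

The constants below are independent of $s$ and $\alpha$, except in the final proof.

### 5.1. Local consequences of optimality

**Lemma 5.1.** *Let $\theta:=\frac12(1/r-1/p)$ and assume $\Psi(Q)\le L$.*

1. *For $0<h\le1/100$,*
$$\frac1{t^r|Q|}\int_0^{h^2\ell^2}\!\!\int_{\frac34Q}\mathcal D\le C_Lh^\theta+C_{L,h}\,\varepsilon(Q).$$
2. *For each $\delta>0$ there is $\kappa_0(L,\delta)>0$ such that $\varepsilon(Q)\le1$ and $\kappa(Q)\le\kappa_0$ imply $I(Q)\le\delta$.*

*Proof.* *Step 1: the penalty term.* Let $F\subset Q_1$ be a union of at most $n$ boxes, $n\ge1$, and let $\tilde\Omega:=(\Omega\setminus Q_1)\cup F$. The interaction of $Q_1$ with itself is at most $Cn\ell^{d-s}$ for $\tilde\Omega$. The other interactions change by

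$$2\int_{Q_1}(\chi_F-\chi_\Omega)(x)\int_{\mathbf T\setminus Q_1}\frac{1-2\chi_\Omega(y)}{\operatorname{dist}(x,y)^{d+s}}\,dy\,dx.$$

The points $y\in Q\setminus Q_1$ contribute $O(\ell^{d-s})$. For $y\notin Q$, replacing $x$ in the kernel by the centre of $Q$ causes an error $O(\ell^{d-s})$. The inner integral then becomes a constant of size $O(k(\ell))$. Hence

$$\frac{\alpha([\chi_{\tilde\Omega}]_s-[\chi_\Omega]_s)}{t^r|Q|}\le-I(Q)+Cn\kappa(Q)+C\varepsilon(Q)\frac{\big||F|-|\Omega\cap Q_1|\big|}{|Q|}.\tag{5.2}$$

*Step 2: gluing.* Normalize $Q$ and put $\tau:=h^2$. Let $Q_2:=(\frac78+\sqrt h)Q$ and $\Sigma:=Q_2\setminus Q_1$. Take $\varphi\in C_c^\infty(Q_2)$ with $0\le\varphi\le1$, $\varphi=1$ on $Q_1$ and $|\nabla^i\varphi|\le Ch^{-i/2}$ for $i=1,2$. By (2.3), the function

$$V:=\int_0^\tau P_{\tau'}(e-j)\,d\tau'$$

satisfies $\partial_1^2V=P_\tau e-e$ and $-\Delta'V=P_\tau j-j$. By (2.4), $\|V\|_{L_r(Q)}\le Ch^2$ and $\|\nabla V\|_{L_r(Q)}\le Ch$. Hölder's inequality on the thin set $\Sigma$ now shows that

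$$\big\|e+P_\tau e+|\partial_1^2(\varphi V)|+|\Delta'(\varphi V)|\big\|_{L_r(\Sigma)}\le Ch^\theta.\tag{5.3}$$

Let $v\in W_0^{2,r}(Q_2)$, and use the notation of Lemma 3.1. Suppose that $\tilde e$ and $\tilde j$ have $L_r(\Sigma)$ norm at most $Ch^\theta$, and that $\|\tilde e\|_{L_r(Q_1)}\le C$. Then optimality, Lemma 3.1 and (5.2) yield

$$\begin{aligned}I(Q)+\int_{Q_1}\big(\sigma_F^{r/2}|\tilde e|^r-\sigma^{r/2}e^r\big)\le{}&C_L\big(\|R\|_{L_r(Q_1)}+h^\theta\big)+Cn\kappa(Q)\\&+C\varepsilon(Q)\big||F|-|\Omega\cap Q_1|\big|.\end{aligned}\tag{5.4}$$

*Step 3: proof of part 1.* The pair $(P_\tau e,P_\tau j)$ lies in $S$ and has $C^1(Q)$ norm at most $C_h$. Divide $Q_1$ into small equal cubes, and approximate the pair on each of them by a point of a finite subset of $S$. The grid and the subset depend only on $h$.

Apply Lemma 4.2 in each small cube. This gives $v_1\in W_0^{2,r}(Q_1)$ and a union $F$ of at most $C_h$ boxes such that, for $v:=\varphi V+v_1$,

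$$\|R\|_{L_r(Q_1)}\le h,\qquad\Big|\int_{Q_1}\sigma_F^{r/2}|\tilde e|^r-\int_{Q_1}B(P_\tau e,P_\tau j)\Big|\le h.$$

By (5.3) and (2.4), inequality (5.4) applies. With (5.1) it gives

$$\int_{Q_1}\big(B(P_\tau e,P_\tau j)-B(e,j)\big)\le C_Lh^\theta+C_{L,h}\,\varepsilon(Q).$$

Part 1 follows from (4.2) and (5.3).

*Step 4: proof of part 2.* Suppose the claim fails. Then there are normalized configurations, indexed by $i$, with $\varepsilon_i\le1$, $\kappa_i\to0$ and $I_i>\delta$. Their parameters $s,\alpha$ may vary. Along a subsequence, $(e_i,j_i)$ converges weakly, and the numbers $\int_{Q_1}\sigma_i^{r/2}e_i^r$ and $|\Omega_i\cap Q_1|$ converge.

We use the $l$-th configuration as a competitor for the $i$-th. Choose a finite union of boxes $F_l\subset Q_1$ with

$$\|(\sigma_{F_l}-\sigma_l)e_l\|_{L_r(Q_1)}+\|\chi_{F_l}-\chi_{\Omega_l}\|_{L_1(Q_1)}\le1/l,$$

and take $v:=\varphi(V_i-V_l)$. On $Q_1$ we have

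$$\tilde e=e_l+P_\tau(e_i-e_l),\qquad\tilde j=j_l+P_\tau(j_i-j_l).$$

For fixed $h$, the terms containing $P_\tau$ tend to zero uniformly as $i,l\to\infty$. In (5.4) let first $i\to\infty$ and then $l\to\infty$. We get $\limsup I_i\le C_Lh^\theta$, which is a contradiction for small $h$. ∎

### 5.2. The first cube

**Lemma 5.2.** *There are $\eta_1,L_1,c>0$ with the following property. For each $\delta>0$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, every minimizer admits an $\eta_1$-mixed cube $Q^0$ of side $1/2$ with*

$$t(Q^0)\ge c,\qquad\Psi(Q^0)\le L_1,\qquad D(Q^0)\le\delta,\qquad\varepsilon(Q^0)\le\delta.$$

*Proof.* The derivative of $b\mapsto B(1,b)$ equals $rc_0/2$ for $b\le1$. For $b\ge1$ it equals

$$\frac{rc_0}2\,b^{r-2}\big(r-1-(r-2)b\big),$$

which is strictly decreasing. By Assumption 2.1, the function $\Phi(b):=\lambda b-B(1,b)$ has a unique minimum point $b_*$ on $[1/K,K]$, and $1<b_*<K$.

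Apply Lemma 4.2 to $(1,b_*)$ with accuracy $\delta'$. The true state of the resulting set is $e_F=\tilde e+Z_F(\tilde j-\sigma_F\tilde e)$. Together with (4.1), this gives

$$\Phi\Big(\int_{\mathbf T}j\Big)+\int_0^\infty\!\!\int_{\mathbf T}\mathcal D=J_1(\Omega)\le J(F)\le\Phi(b_*)+C\delta'+C_{\delta'}\alpha .$$

As $\alpha\to0$, the total dissipation therefore tends to zero and $\int j\to b_*$, uniformly in $s\le1/2$. In particular,

$$\vartheta:=\int_\Omega e=\frac{\int j-K^{-1}}{K-K^{-1}}$$

stays away from $0$ and $1$.

The quantity $\int_{\frac12Q}(\chi_\Omega-\vartheta)e$ is a continuous function of the centre of the cube $Q$ of side $1/2$, and it has mean zero. Let $Q^0$ be a cube for which it vanishes. By Lemma 2.6, $Q^0$ is $\eta_1$-mixed and $t(Q^0)\ge c$. The other assertions follow from $\|\psi\|_{r'}\le C$ and $\varepsilon(Q^0)\le C\alpha$. ∎

### 5.3. Many generations

Fix $\gamma>q/r$ and $\eta:=\min\{\eta_0,\eta_1\}$. From now on "mixed" means $\eta$-mixed. Let $c_*$ be given by Proposition 4.5, and put $\beta:=c_*G^{-q}/4$. We choose the remaining constants in three stages.

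**Choice of $G$ and $L$.** Let $Q$ be as in Proposition 4.5, with $\Psi(Q)\le L$. Split $\psi=\psi^1+\psi^0$, where $\psi^1:=Z_\Omega(f\chi_Q)$. Then $\psi^0$ solves the homogeneous equation in $Q$. Lemmas 2.5 and 2.6 give

$$\langle\psi^1\rangle_{r',Q}\le Ct(Q)^{r-1},\qquad\langle\psi^0\rangle_{p,\frac34Q}\le C(L+1)\,t(Q)^{r-1}.$$

We apply Chebyshev's inequality to the cubes $Q'$ of the proposition. After discarding cubes of total volume at most $2\beta|Q|$, the others satisfy

$$\Psi(Q')\le C_2(c_*G)^{1-r}\big((L+1)\beta^{-1/p}+\beta^{-1/r'}\big).$$

Since $q/p<r-1$ and $\gamma r>q$, we can fix $G>4K$ such that

$$C_2(c_*G)^{1-r}\beta^{-1/p}\le\tfrac12,\qquad(c_*G)^r\ge48,\qquad2/\beta\le(c_*G)^{\gamma r}.\tag{5.5}$$

Then we fix $L\ge L_1$ so large that the bound above gives $\Psi(Q')\le L$. The retained cubes are called the *children* of $Q$. Their total volume is at least $2\beta|Q|$.

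**Choice of the thresholds for the dissipation.** Fix $h_0\le1/100$ with $h_0^\theta\le\beta^3$, and put $\delta_*:=\delta(G,h_0)$. Let $C_L$ be the constant of Lemma 5.1, and choose $N_0\ge1$ with $2C_L\beta^{N_0}\le\delta_*$. Define

$$\delta_0:=\delta_*\beta^{N_0},\qquad\delta_i:=\beta^{-i}\min\{\delta_0,\,2C_L\beta^{3i}\}\quad(i\ge1).$$

Then $\delta_i\le\delta_*$ for all $i$, $\delta_i\le\delta_0$ for $i\ge N_0$, and $\delta_i\to0$. We can therefore choose $h_i\le h_0$ with $h_i\to0$ and $\delta(G,h_i)\ge\delta_i$.

**Choice of the thresholds for $\varepsilon$.** For $N\ge N_0$ choose $\varepsilon_N\in(0,1]$ such that

$$C_{L,h_0^i}\,\varepsilon_N\le C_L\beta^{3i}\qquad(1\le i\le N).$$

Put $\varepsilon_*:=\varepsilon_{N_0}$. We call a cube *good* if it is mixed and

$$\Psi(Q)\le L,\qquad D(Q)\le\delta_0,\qquad\varepsilon(Q)\le\varepsilon_* .$$

**Proposition 5.3.** *For each $N\ge N_0$ there is $\kappa_N>0$ with the following property. If $Q$ is good, $\varepsilon(Q)\le\varepsilon_N$ and $\kappa(Q)\le\kappa_N$, then $\frac34Q$ contains finitely many disjoint good cubes $Q'$ with*

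$$\sum|Q'|\ge(\beta/2)^N|Q|,\qquad(c_*G)^N\le\frac{t(Q')}{t(Q)}\le(G/c_*)^N,\qquad\ell(Q')\le h_0\cdots h_{N-1}\,\ell(Q).$$

*Proof.* We construct families $\mathcal Q_i$, $0\le i\le N$, of disjoint mixed cubes with $\Psi\le L$, $D\le\delta_i$ and total volume at least $\beta^i|Q|$. Start with $\mathcal Q_0:=\{Q\}$.

Given $\mathcal Q_{i-1}$, take the children of its members, using the ratio $h_{i-1}$. They have total volume at least $2\beta^i|Q|$ and lie in $\frac34Q$. Their sides are at most $h_0^i\ell(Q)$ and their amplitudes are at least $t(Q)$. We use both $D(Q)\le\delta_0$ and part 1 of Lemma 5.1 for the original cube $Q$. This gives

$$\sum D(Q')|Q'|\le\min\{\delta_0,2C_L\beta^{3i}\}\,|Q|=\delta_i\beta^i|Q|.$$

So the children with $D(Q')>\delta_i$ have total volume at most $\beta^i|Q|$. The others form $\mathcal Q_i$.

The cubes of $\mathcal Q_N$ have all the required properties except possibly $\varepsilon(Q')\le\varepsilon_*$. Let $Q'\in\mathcal Q_N$ have centre $x_0$ and side $\ell'$. Since $Q'$ is mixed,

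$$\int_{Q'}|\chi_\Omega(x)-\chi_\Omega(y)|\,dx\ge c|Q'|\qquad\text{for every }y.$$

The points $y$ with $\ell'\le|y-x_0|<\ell(Q)/16$ lie in $Q_1$. Integrating the kernel over them and using (5.1), we obtain

$$\sum_{Q'\in\mathcal Q_N}|Q'|\Big(\varepsilon(Q')\frac{t(Q')^r}{t(Q)^r}-24\,\varepsilon(Q)\Big)_+\le C\,I(Q)\,|Q|.$$

By part 2 of Lemma 5.1, we can choose $\kappa_N$ so small that the right side is at most $12\varepsilon_*\beta^N|Q|$. The cubes on which the bracket exceeds $24\varepsilon_*$ then have total volume at most $\beta^N|Q|/2$. For the others, (5.5) gives $\varepsilon(Q')\le48\varepsilon_*(c_*G)^{-rN}\le\varepsilon_*$. ∎

### 5.4. Proof of Theorem 2.3

By Lemma 5.2 there is a good cube $Q^0$ with $t(Q^0)\ge c$ when $\alpha$ is small. By (5.1), every good cube with $t(Q)\ge c$ has $\kappa(Q)\le s+C\alpha$. Hence we can choose $s_0<\min\{1/2,1/\gamma\}$ such that, for $s,\alpha\le s_0$, the cube $Q^0$ exists and Proposition 5.3 applies with $N=N_0$ to all these cubes.

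Now fix $s$ and $\alpha$. The remaining constants may depend on them. Since $h_i\to0$, there is $N_1\ge N_0$ with

$$(h_0\cdots h_{N_1-1})^s\le(G/c_*)^{-rN_1}.\tag{5.6}$$

By (5.1), there is $\varepsilon^\flat>0$ such that Proposition 5.3 applies with $N=N_1$ to every good cube with $\varepsilon(Q)\le\varepsilon^\flat$.

We build an infinite tree of good cubes with root $Q^0$. The successors of $Q$ are given by Proposition 5.3, with $N=N_1$ if $\varepsilon(Q)\le\varepsilon^\flat$ and with $N=N_0$ otherwise. Note that $k(\ell')\ge(\ell/\ell')^sk(\ell)$ for $\ell'\le\ell$. In the first case, (5.6) therefore gives $\varepsilon(Q')\ge\varepsilon(Q)$. In the second case, $\varepsilon(Q')\ge\varepsilon^\flat(G/c_*)^{-rN_0}$. Thus $\varepsilon$ has a positive lower bound on the tree, and so

$$t(Q)^r\le C\ell(Q)^{-s}\qquad\text{for every cube of the tree.}\tag{5.7}$$

Give $Q^0$ mass one, and distribute the mass of each cube among its successors in proportion to their volumes. This defines a probability measure $\mathfrak m$. For a successor $Q'$ of $Q$, (5.5) yields

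$$\frac{\mathfrak m(Q')}{|Q'|}\le\Big(\frac2\beta\Big)^N\frac{\mathfrak m(Q)}{|Q|}\le\Big(\frac{t(Q')}{t(Q)}\Big)^{\gamma r}\frac{\mathfrak m(Q)}{|Q|}.$$

Hence $\mathfrak m(Q)\le Ct(Q)^{\gamma r}|Q|$ throughout the tree.

Let $B_\rho$ be a ball of radius $\rho<1/2$. Consider the maximal cubes $Q'$ of the tree which have side at most $\rho$ and meet $B_\rho$. They are disjoint, lie in $B_{C\rho}$, and carry all the mass of $B_\rho$. The predecessor $Q$ of such a cube has $\ell(Q)>\rho$, and $t(Q')\le Ct(Q)$. By (5.7),

$$\mathfrak m(B_\rho)\le C\rho^{-\gamma s}\sum|Q'|\le C\rho^{d-\gamma s}.$$

The mass distribution principle gives $\mathcal H^{d-\gamma s}(\operatorname{supp}\mathfrak m)>0$.

Every point of $\operatorname{supp}\mathfrak m$ lies in arbitrarily small mixed cubes, and both materials occupy a fixed fraction of each. Therefore $\operatorname{supp}\mathfrak m\subset\partial^e\Omega$, which proves the first assertion. The upper bound on the dimension is Theorem 2.2, and $[\chi_\Omega]_{\gamma s}=\infty$ follows from (3.1). A set of finite perimeter has finite seminorms of all orders below $1$. Since $\gamma s<1$, the perimeter of $\Omega$ is infinite. ∎

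## Conclusion

For problem (2.2) with small $s$ and $\alpha$, the Gagliardo penalization produces optimal shapes, but none of them has the regularity under which the boundary expression (1.1) is derived. The data are constant and the state equation is linear, so the fractal structure is created by the optimization itself. To first order in $s$, its dimension is determined by the integrability exponent $q$ of the state equation and the growth $r$ of the cost.

The proof uses that the materials differ in one direction only and that the cost rewards large fields. It gives no explicit value of $s_0$. We have not decided whether fractal minimizers also occur for two isotropic materials or for the tracking functional of [Sturm, 2013].

## References

[Ambrosio and Buttazzo, 1993] Ambrosio, L. and Buttazzo, G. An optimal design problem with perimeter penalization. *Calc. Var. Partial Differential Equations*, 1:55–69.

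[Antil and Manns, 2024] Antil, H. and Manns, P. Integer optimal control with fractional perimeter regularization. arXiv:2404.04938.

[Astala, 1994] Astala, K. Area distortion of quasiconformal mappings. *Acta Math.*, 173:37–60.

[Astala et al., 2012] Astala, K., Iwaniec, T., Prause, I., and Saksman, E. Burkholder integrals, Morrey's problem and quasiconformal mappings. *J. Amer. Math. Soc.*, 25:507–531.

[Bañuelos and Méndez-Hernández, 2003] Bañuelos, R. and Méndez-Hernández, P. J. Space-time Brownian motion and the Beurling–Ahlfors transform. *Indiana Univ. Math. J.*, 52:981–990.

[Bensoussan et al., 1978] Bensoussan, A., Lions, J.-L., and Papanicolaou, G. *Asymptotic analysis for periodic structures*. North-Holland.

[Boros et al., 2013] Boros, N., Székelyhidi, L., and Volberg, A. Laminates meet Burkholder functions. *J. Math. Pures Appl.*, 100:687–700.

[Burkholder, 1984] Burkholder, D. L. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12:647–702.

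[Caffarelli et al., 2010] Caffarelli, L., Roquejoffre, J.-M., and Savin, O. Nonlocal minimal surfaces. *Comm. Pure Appl. Math.*, 63:1111–1144.

[Caputo and Guillen, 2010] Caputo, M. C. and Guillen, N. Regularity for non-local almost minimal boundaries and applications. arXiv:1003.2470.

[de Leeuw, 1965] de Leeuw, K. On $L_p$ multipliers. *Ann. of Math.*, 81:364–379.

[De Philippis et al., 2023] De Philippis, G., Goldman, M., and Ruffini, B. From energy bounds to dimensional estimates in a branched transport model for type-I superconductors. arXiv:2304.12715.

[Dipierro et al., 2026] Dipierro, S., Savin, O., Valdinoci, E., and Villa, R. Regularity theory for non-local almost minimal surfaces via Euler–Lagrange inequalities at small scales. arXiv:2610.38940.

[Evans and Gariepy, 1992] Evans, L. C. and Gariepy, R. F. *Measure theory and fine properties of functions*. CRC Press.

[Fabes and Stroock, 1984] Fabes, E. B. and Stroock, D. W. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. *Duke Math. J.*, 51:997–1016.

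[Faraco, 2003] Faraco, D. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 20:889–909.

[Fusco and Julin, 2015] Fusco, N. and Julin, V. On the regularity of critical and minimal sets of a free interface problem. *Interfaces Free Bound.*, 17:117–142.

[Guerra, 2026] Guerra, A. Quasiconvexity of the Burkholder function on symmetric matrices. arXiv:2608.23388.

[Iwaniec and Nolder, 1985] Iwaniec, T. and Nolder, C. A. Hardy–Littlewood inequality for quasiregular mappings in certain domains in $\mathbf R^n$. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 10:267–282.

[Kline, 2024] Kline, J. Regularity of sets of finite fractional perimeter and nonlocal minimal surfaces in metric measure spaces. arXiv:2401.04891.

[Lin, 1993] Lin, F.-H. Variational problems with free interfaces. *Calc. Var. Partial Differential Equations*, 1:149–168.

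[Milton, 1986] Milton, G. W. Modelling the properties of composites by laminates. In *Homogenization and effective moduli of materials and media*, pages 150–174. Springer.

[Müller, 1999] Müller, S. Rank-one convexity implies quasiconvexity on diagonal matrices. *Internat. Math. Res. Notices*, 20:1087–1095.

[Nazarov and Volberg, 2004] Nazarov, F. and Volberg, A. Heat extension of the Beurling operator and estimates for its norm. *St. Petersburg Math. J.*, 15:563–573.

[Pegon et al., 2019] Pegon, P., Santambrogio, F., and Xia, Q. A fractal shape optimization problem in branched transport. *J. Math. Pures Appl.*, 123:244–269.

[Stroud and Hui, 1988] Stroud, D. and Hui, P. M. Nonlinear susceptibilities of granular matter. *Phys. Rev. B*, 37:8719–8724.

[Sturm, 2013] Sturm, K. Lagrange method in shape optimization for non-linear partial differential equations: A material derivative free approach. *WIAS Preprint No. 1817*.
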